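# A short proof of the feasibility of two robust control barrier functions for bounding box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control barrier functions that share one bounded input can impose contradictory conditions on it. Spiller, Isbono, and Schitz treat this problem for a disturbed double integrator with sufficient control authority, confined to a moving interval of constant positive width. Their theorem states that two robust control barrier functions are jointly feasible on their common safe set if their common linear gain meets an explicit bound. It also states that every feasible control law, locally Lipschitz in the state and piecewise continuous in time, keeps this set forward invariant. We give a short proof of both statements. In suitable coordinates the safe set is a square. One explicit input then proves feasibility, and a first-contact argument proves invariance. Only basic facts about ordinary differential equations are used, and the two gains need not be equal.

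## I. Introduction

Control barrier functions (CBFs) turn a safety requirement on the state into an inequality on the input [1]. The robust control barrier functions (RCBFs) of Breeden and Panagou [2] do this for a single constraint under bounded inputs and disturbances, given enough control authority. Keeping a position between two bounds calls for two such functions, and their inequalities may conflict.

Several works study when CBF inequalities are compatible. The control-sharing property for single-input systems is introduced in [3]. Pairs of CBFs with constant sum are treated in [4], and box constraints on outputs in [5], both without input bounds or disturbances. In [6] and [7], feasibility under input bounds is reduced to comparisons of interval endpoints. The work [6] also finds minimal gains for undisturbed linear systems with affine barriers.

The closest work is that of Spiller, Isbono, and Schitz [8], whose Theorem 4 is the result proved here. Their proof solves each RCBF inequality for the input and compares the resulting endpoints. A second chain of estimates, which needs equal gains, shows that the interval between the endpoints meets the input range. Invariance is deduced from [2, Theorem 9]. We know of no other proof of this theorem.

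This paper keeps the assumptions of [8]: a double integrator with bounded disturbance, a corridor of constant positive width, and an input range that leaves a braking margin. We replace all endpoint comparisons by one explicit input, which is checked in one line. We replace the appeal to [2] by a short direct argument. Both parts rest on viewing the safe set as a square.

Some ingredients are known. The constant sum of the two RCBFs appears in [8, (41)–(42)], and (10) below is the velocity bound of [8, Lemma 3]. The coordinate $p$ is the switching function of time-optimal control [9]. The sign of the velocity at a position bound is used in the proof of [2, Lemma 7]. The exponential barrier estimate and the passage from an invariant set to its closure are standard. All these steps are proved here.

Section II recalls the RCBF construction and the facts about differential equations that we use. Section III contains the theorem, its proof, and two complements. Section IV evaluates the explicit input for the flight example of [8].

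## II. Background

Let $h(t,x)\le0$ be a constraint of relative degree two, and let $a>0$ be a guaranteed deceleration (written $a_{\max}$ in [2], [8]). The RCBF of [2] is

$$H=h+\frac{|\dot h|\dot h}{2a}.\tag{1}$$

For a gain $\alpha>0$, an input satisfies the *RCBF constraint* if $\dot H\le-\alpha H$ for every admissible disturbance value. We need only this definition and no theorem about it.

The one result we quote is the basic theorem on ordinary differential equations. Solutions are locally absolutely continuous and satisfy the equation almost everywhere.

**Theorem 1:** [10, Sec. I.5]

*Let $F\colon[t_0,\infty)\times\mathbb R^n\to\mathbb R^n$ be measurable in $t$. On each compact set, let $F$ be bounded, and Lipschitz in $x$ uniformly in $t$. Then $\dot x=F(t,x)$ has a unique maximal solution for each initial state. This solution is defined for all $t\ge t_0$ unless it becomes unbounded in finite time. If it is defined on $[t_0,T]$, then so are the solutions from all nearby initial states, and $x(T)$ depends continuously on $x(t_0)$.*

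We call a control law $u(t,x)$ *regular* if it is piecewise continuous in $t$ and locally Lipschitz in $x$. As usual, the Lipschitz constants are understood to be locally uniform in $t$.

## III. Main Results

The system is

$$\dot x_1=x_2,\qquad \dot x_2=u+w,\qquad u\in[u_{lb},u_{ub}],\quad |w|\le w_{\max},\tag{2}$$

where $w$ is any measurable signal within its bound. In [8], system (2) arises from $\dot x_2=f+g\,(\mu+\nu)$ through $\mu=g^{-1}(u-f)$ and $w=g\nu$. This state-dependent disturbance is covered, since along any given trajectory it is a function of time.

The position must satisfy $h_{ub}=x_1-l_{ub}(t)\le0$ and $h_{lb}=l_{lb}(t)-x_1\le0$. As in [8], the bounds are twice differentiable with common derivative $\dot l$, and $|\ddot l|\le\ddot l_{\max}$. The control authority assumption [8, (12)] is that, for some $a>0$,

$$\min\{u_{ub},-u_{lb}\}\ge a+w_{\max}+\ddot l_{\max}.\tag{3}$$

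Let $H_{ub}$ and $H_{lb}$ be obtained from $h_{ub}$ and $h_{lb}$ by (1). The safe set and the set of feasible inputs [8, (17)–(20)] are

$$\mathcal S^{res}_c(t)=\{x\in\mathbb R^2\mid h_{ub},\,h_{lb},\,H_{ub},\,H_{lb}\le0\},$$

$$U_c(t,x)=\{u\in[u_{lb},u_{ub}]\mid \dot H_{ub}\le-\alpha_{ub}H_{ub},\ \ \dot H_{lb}\le-\alpha_{lb}H_{lb}\ \text{ for all }|w|\le w_{\max}\}.$$

We measure the state from the center of the corridor. Put

$$r=\frac{l_{ub}-l_{lb}}2,\qquad y=x_1-\frac{l_{ub}+l_{lb}}2,\qquad v=\dot y=x_2-\dot l,\qquad p=y+\frac{|v|v}{2a}.$$

The half-width $r$ is constant, and $p$ is the point at which the relative motion would stop under deceleration $a$. The functions $h_{ub},h_{lb}$ equal $\pm y-r$, and $H_{ub},H_{lb}$ equal $\pm p-r$. The safe set is therefore a square:

$$\mathcal S^{res}_c(t)=\{x\mid \rho\le r\},\qquad \rho=\max\{|y|,|p|\}.\tag{4}$$

Since $|v|v$ is continuously differentiable with derivative $2|v|$, we have

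$$\dot p=\frac{|v|}{a}(u-u_0+w),\qquad u_0=\ddot l-a\operatorname{sgn}v,\tag{5}$$

with $\operatorname{sgn}0=0$. The two RCBF constraints read

$$-\alpha_{lb}(r+p)\le\dot p\le\alpha_{ub}(r-p)\qquad\text{for all }|w|\le w_{\max}.\tag{6}$$

For $v\ne0$, solving (6) for $u$ gives the form $\Phi_{lb}\le u\le\Phi_{ub}$ of [8, (28)–(30)], where

$$\Phi_{lb}=u_0+w_{\max}-\frac{a\alpha_{lb}(r+p)}{|v|},\qquad \Phi_{ub}=u_0-w_{\max}+\frac{a\alpha_{ub}(r-p)}{|v|}.\tag{7}$$

We work with (6), which also makes sense at $v=0$. The case $\alpha_{lb}=\alpha_{ub}$ of the next theorem is [8, Theorem 4].

**Theorem 2:** Feasibility and forward invariance

*In the setting above, assume (3) and $r>0$. Let $\alpha_{lb},\alpha_{ub}>0$ satisfy*

$$\min\{\alpha_{lb},\alpha_{ub}\}\ge\alpha^*:=2w_{\max}\sqrt{\frac{2}{(l_{ub}(t_0)-l_{lb}(t_0))\,a}}=\frac{2w_{\max}}{\sqrt{ar}}.\tag{8}$$

*Then, for all $t\ge t_0$ and $x\in\mathcal S^{res}_c(t)$, the set $U_c(t,x)$ is non-empty. It contains*

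$$u^*=\ddot l-a\operatorname{sgn}v-w_{\max}\frac pr.\tag{9}$$

*Moreover, let $u(t,x)$ be a regular control law with $u(t,x)\in U_c(t,x)$ whenever $x\in\mathcal S^{res}_c(t)$. For every disturbance with $|w|\le w_{\max}$ and every $x(t_0)\in\mathcal S^{res}_c(t_0)$, the solution of (2) exists for all $t\ge t_0$, stays in $\mathcal S^{res}_c(t)$, and respects the input constraints.*

*Proof:*

### A. Feasibility

Let $|y|\le r$ and $|p|\le r$. Then $|u^*|\le\ddot l_{\max}+a+w_{\max}$, so $u^*\in[u_{lb},u_{ub}]$ by (3). Also,

$$v^2=2a\,|p-y|\le4ar.\tag{10}$$

Insert $u^*$ in (5). For either sign and all $|w|\le w_{\max}$,

$$\pm\dot p=\frac{|v|}{a}\Big(\pm w\mp w_{\max}\frac pr\Big)\le\frac{|v|\,w_{\max}}{ar}\,(r\mp p)\le\alpha^*(r\mp p),\tag{11}$$

where the last step uses (10) and $r\mp p\ge0$. By (8), this gives (6).

### B. Forward invariance

Fix the control law and the disturbance, so that Theorem 1 applies to the closed loop.

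First let $\rho(t_0)<r$, and suppose that $\rho$ reaches $r$ for the first time at $\tau$. Then (6) holds almost everywhere on $[t_0,\tau]$. Hence $e^{\alpha_{ub}t}(r-p)$ and $e^{\alpha_{lb}t}(r+p)$ are nondecreasing there. Both start positive, so $|p(\tau)|<r$, and therefore $|y(\tau)|=r$. Since $y^2<r^2$ before $\tau$, its derivative $2yv$ is nonnegative at $\tau$. But then $|p|=|y|+v^2/(2a)\ge r$ at $\tau$, a contradiction. Thus $\rho<r$ as long as the solution exists.

Now let $\rho(t_0)=r$. Replacing the initial values $(y,v)$ by $(\lambda^2y,\lambda v)$ with $0<\lambda<1$ multiplies $\rho(t_0)$ by $\lambda^2$, so the resulting solutions keep $\rho<r$. Letting $\lambda\to1$, continuous dependence gives $\rho\le r$ along the original solution.

In both cases $y$ and $v$ stay bounded by (4) and (10), so the solution exists for all $t\ge t_0$. Its input lies in $U_c\subseteq[u_{lb},u_{ub}]$ throughout. ∎

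### C. Complements

Part B uses the RCBF constraints only on $\mathcal S^{res}_c(t)$, which is where the theorem assumes them. Applying [2, Theorem 9] to each bound separately would require each constraint on its larger, one-sided safe set.

The following proposition is not needed for Theorem 2. It shows that (8) cannot be weakened. It also provides a regular feasible law, since $u^*$ jumps at $v=0$. We write $\operatorname{sat}z=\max\{-1,\min\{1,z\}\}$.

**Proposition 3:** Sharpness and a regular control law

*In the setting above, assume (3), $r>0$, and $\alpha:=\min\{\alpha_{lb},\alpha_{ub}\}>0$.*

*(i) If $\alpha<\alpha^*$, then at every time $t$ there is an $x\in\mathcal S^{res}_c(t)$ for which $U_c(t,x)$ is empty.*

*(ii) If $\alpha\ge\alpha^*$ and $\ddot l$ is continuous, then the law*

$$\hat u=\ddot l-as-w_{\max}\frac pr,\qquad s=\operatorname{sat}\Big(\frac pr+kv\Big),\qquad k=\frac1{\sqrt{ar}}+\frac{2}{\alpha r},$$

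*is regular and lies in $U_c(t,x)$ for all $t\ge t_0$ and $x\in\mathcal S^{res}_c(t)$.*

*Proof:* (i) Take the corner $y=-r$, $p=r$, where $v=2\sqrt{ar}$. There (6) confines $\dot p$ to $[-2r\alpha_{lb},0]$. For any fixed input, (5) shows that $\dot p$ sweeps an interval of length $2w_{\max}v/a=2r\alpha^*$ as $w$ varies. Feasibility therefore forces $\alpha_{lb}\ge\alpha^*$. The opposite corner forces $\alpha_{ub}\ge\alpha^*$.

(ii) The law is regular because $\operatorname{sat}$ and $|v|v$ are locally Lipschitz and $\ddot l$ is continuous. On the safe set it meets the input constraints by (3). It remains to show $\pm\dot p\le\alpha(r\mp p)$.

Under $\hat u$, both $p$ and $\dot p$ are odd in $(y,v,w)$, so we may assume $v\ge0$. Replacing $u^*$ by $\hat u$ then adds $v(1-s)\ge0$ to $\dot p$. By (11), only the upper bound in the case $s<1$ needs checking. In that case $kv<1-p/r\le2$ and $s\ge p/r$. Using the first inequality of (11) and $w_{\max}/(ar)\le\alpha/(2\sqrt{ar})$, we obtain

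$$\dot p\le\Big(\frac{w_{\max}}{ar}+\frac1r\Big)v\,(r-p)\le\alpha\,\frac{kv}{2}\,(r-p)\le\alpha(r-p).\qquad∎$$

## IV. Numerical Example

We evaluate the formulas for the flight level change in [8, Sec. IV], in SI units and with rounded values. The data are $r=10$, $\dot l=1$, $w_{\max}=5$, $a=0.1329$, $u_{lb}=-a-w_{\max}$, and $u_{ub}=24.75$. They give $\alpha^*\approx8.67$. For $\alpha_{lb}=\alpha_{ub}=8.7$, equations (7) and (9) yield the following values.

| State | $y$ | $v$ | $p$ | $\Phi_{lb}$ | $u^*$ | $\Phi_{ub}$ |
|---|---|---|---|---|---|---|
| Initial state of [8] | $-5$ | $-1$ | $-8.76$ | $3.70$ | $4.51$ | $16.83$ |
| Slow state | $5$ | $0.1$ | $5.04$ | $-169.0$ | $-2.65$ | $52.2$ |
| Corner | $-10$ | $2.31$ | $10$ | $-5.16$ | $-5.13$ | $-5.13$ |

The second row shows why the midpoint of $[\Phi_{lb},\Phi_{ub}]$ cannot replace $u^*$ in the proof. It equals $-58.4$, far below $u_{lb}$. In the third row $\Phi_{ub}=u_{lb}$, so $u^*$ is the only feasible input. Lowering both gains to $2$ raises $\Phi_{lb}$ at this corner to $2.56$ and leaves no feasible input, in agreement with Proposition 3(i).

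## V. Conclusions

In terms of position and stopping point, the safe set of [8] is a square. Under the assumptions of that paper, feasibility follows from the single estimate (11), and forward invariance from a first-contact argument and continuous dependence. The two gains may differ, and the bound (8) is necessary as well as sufficient for feasibility on the whole safe set.
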